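\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ein}{Ein}

\begin{document}

\title{\textbf{The value of a seat in the sequential Showcase Showdown game with unlimited spins}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential $n$-player \emph{Showcase Showdown} with unlimited uniform spins is
considered. We determine the winning probability that each player can guarantee against
a coalition of all the others, and its behavior as $n\to\infty$. Only the first
$(1+o(1))n/\log\log n$ seats fail to guarantee more than the fair share $1/n$. The largest
loss that a coalition can inflict on a player, relative to the equilibrium, has order
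$1/(n^2\log n)$ and occurs at a seat of order $n/\log n$. From seat $n/\sqrt{\log n}$
onwards the loss is $(3-4\log 2+o(1))/(en^2\log^2n)$. The largest total gain of any
deviating coalition has order $1/(n\log^2 n)$.
\end{abstract}

\section{Introduction}

In the Showcase Showdown of the television program ``The Price is Right'', contestants
take turns at a wheel. Each adds up his spins and tries to finish closer to one dollar
than his rivals without going over. Whoever plays late knows the score to beat, so the
seats are not equally good. A contestant may also suspect that his rivals are acting
together. This suggests a question: which seats guarantee a fair share of the prize,
whatever the other players do?

Coe and Butterworth \cite{Coe}, and Tenorio and Cason \cite{Tenorio}, analyzed the
televised game, which has three players and at most two spins each. Mazalov and Ivashko
\cite{Mazalov} solved a simultaneous $n$-player version with unlimited spins, uniform on
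$[0,1]$. For the sequential version, Seregina, Ivashko and Mazalov \cite{Seregina} found
the equilibrium strategies and the payoff of the first player. Zhao \cite{Zhao} obtained
the same thresholds under the name of continuous blackjack, and bounded the first player's
best response to several classes of opponents.

The closest work is that of Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz
\cite{Bayon}. They give a recursion for the equilibrium winning probability $P_n^m$ of the
$m$-th of $n$ players, and tabulate it for $n\le10$. In their table, exactly the first
$\lceil n/2\rceil$ seats fall below $1/n$. They also discovered that $P_n^m$ cannot be
guaranteed: with three players, a coalition lowers the second player's probability from
$0.3248$ to $0.3226$, and another lowers the third player's from $0.3893$ to $0.3867$. We
know of no earlier asymptotic comparison of the seats, nor of an estimate of the effect of
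these coalitions for general $n$.

Related questions have been studied in other games. Sakaguchi \cite{Sakaguchi} showed that
later seats are better in three-player Keep-or-Exchange. Ferguson and Genest
\cite{Ferguson} showed that alliances change which seat is best in the guessing game
Toetjes. Babyak, Buck, Dichter, Jiang and Zumbrun \cite{Babyak} compare equilibrium payoffs
with values against a coalition in symmetric games, including Guts poker.

We study the probability $V_n^m$ that player $m$ can guarantee in the sequential game with
unlimited uniform spins. Write $\lambda=m\log(en)/n$ and
$\Ein(\lambda)=\int_0^\lambda(1-e^{-s})\,ds/s$, and let $\gamma$ be Euler's constant. Our
results are the following.
\begin{itemize}
\item[(A)] For every $n$ we give a recursion for $V_n^m$, and show that the equilibrium
strategy secures it. Both $V_n^m$ and $P_n^m$ increase strictly with $m$
(Propositions \ref{p:value} and \ref{p:order}).
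\item[(B)] Uniformly in $1\le m\le n$, both $P_n^m$ and $V_n^m$ equal
\[
\frac1n+\frac1{en^2}\Big(1-\frac nm(1-e^{-\lambda})+\Ein(\lambda)-\lambda e^{-\lambda}\Big)
+O\Big(\frac1{n^2\log n}\Big).
\]
The pattern seen for $n\le10$ therefore breaks down. The number of seats worth at most $1/n$ is
\[
\frac{n}{\log\log n-\log\log\log n+1+\gamma+o(1)},
\]
so almost every player can guarantee more than a fair share
(Proposition \ref{p:profile} and Corollary \ref{c:fair}).
\item[(C)] We find the leading term of the loss $P_n^m-V_n^m$ when $m$ has order $n/\log n$,
where the loss is greatest, and when $m\ge n/\sqrt{\log n}$. We also show that the largest
total gain of a deviating coalition, of any size, has order $1/(n\log^2n)$
(Proposition \ref{p:loss} and Corollaries \ref{c:worst} and \ref{c:strong}).
\end{itemize}

Section 2 recalls the game and its equilibrium. Section 3 contains the results that hold for
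every $n$. Section 4 treats the equilibrium with many players, and Section 5 treats
coalitions. Section 6 closes with some open questions.

\section{The sequential game}

Players $1,\dots,n$ take one turn each, in this order, knowing the earlier scores. In his
turn a player adds independent uniform $[0,1]$ variables until he chooses to stop. His score
is the sum if it is at most $1$; otherwise he \emph{busts} and scores $0$. The highest
positive score wins. Ties between positive scores have probability zero.

The \emph{record} $M_j$ is the best score after $j$ turns, with $M_0=0$. We shall also start
the game from a record $M_0=x$, which the winner has to exceed. Put $a\vee b=\max(a,b)$,
$a^\pm=(\pm a)\vee0$, and
\[
Q(x)=e^x(1-x),\qquad \PP=1-Q,\qquad I_k(x)=\int_x^1\PP(t)^k\,dt,\qquad f_r(x)=e^xI_{r-1}(x).
\]
Note that $\PP'(x)=xe^x$, that $e^x=\PP'(x)+Q(x)$, and that $1-x\le Q(x)$.

A player uses the \emph{threshold} $\tau\in[0,1]$ if he spins until his sum exceeds $\tau$.
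His score is then denoted by $\xi_\tau$. We use three facts from \cite{Bayon}.
\begin{itemize}
\item[(F1)] The score $\xi_\tau$ is $0$ with probability $\PP(\tau)$, and has density $e^\tau$
on $[\tau,1]$ \cite[Lemma 2]{Bayon}.
\item[(F2)] If $h$ is non-decreasing, some threshold maximizes $\E\,h(\text{score})$ among all
stopping rules \cite[Proposition 1]{Bayon}.
\item[(F3)] The equation $\PP^{r-1}=I_{r-1}$ has a unique root $\theta_r\in[0,1]$, and
$0=\theta_1<\theta_2<\cdots$. In equilibrium player $j$ uses the threshold
$T_j=M_{j-1}\vee\theta_{n-j+1}$ \cite[Lemmas 3, 4 and Proposition 2]{Bayon}.
\end{itemize}
A player can finish above $t$ only if his first partial sum above $t$ is at most $1$. Hence
every stopping rule satisfies
\begin{equation}\label{e:dom}
\Pr(\text{score}\le t)\ge\PP(t),
\end{equation}
an inequality noted for randomized thresholds in \cite{Zhao}. Finally, define
\[
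w_r(x)=\max_{\tau\ge x}f_r(\tau)=f_r(x\vee\theta_r),\qquad\text{so that}\qquad
-w_r'(x)=e^x\big(\PP(x)^{r-1}-I_{r-1}(x)\big)^+ .
\]

\section{The value of a seat}

Suppose that $r$ players remain and the record is $x$. Let $U_r^k(x)$ be the equilibrium
winning probability of the $k$-th of them. By (F3),
\begin{equation}\label{e:U}
U_r^1=w_r,\qquad U_{r+1}^{k+1}(x)=\E\,U_r^k(x\vee\xi_{x\vee\theta_{r+1}}),\qquad P_n^m=U_n^m(0).
\end{equation}
This is the recursion of \cite[Propositions 3 and 4]{Bayon}. Its counterpart for a hostile
coalition is
\begin{equation}\label{e:W}
W_r^1=w_r,\qquad W_{r+1}^{k+1}(x)=\min_{0\le\tau\le1}\E\,W_r^k(x\vee\xi_\tau),\qquad V_n^m:=W_n^m(0).
\end{equation}
By induction, $W_r^k$ is continuous and non-increasing, and $0\le W_r^k\le\min(U_r^k,Q)$.

\begin{prop}\label{p:value}
With his equilibrium strategy, player $m$ wins with probability at least $V_n^m$ against any
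strategies of the others, even if these are jointly randomized and depend on the whole
history. Conversely, the others have threshold strategies against which he wins with
probability at most $V_n^m$, however he plays.
\end{prop}

\begin{proof}
Let player $m$ face the record $x$. By \eqref{e:dom}, a score $t>x$ survives the later players
with probability at least $\PP(t)^{n-m}$. By (F1), his equilibrium threshold therefore wins
with probability at least $w_{n-m+1}(x)$. If every later player uses the record as his
threshold, the survival probability is exactly $\PP(t)^{n-m}$. By (F2), player $m$ then
obtains at most $\max_\tau e^\tau I_{n-m}(\tau\vee x)=w_{n-m+1}(x)$.

It remains for the earlier players to minimize $\E\,w_{n-m+1}(M_{m-1})$. Applying (F2) to
$h(t)=-W_r^k(x\vee t)$ shows that the minimum in \eqref{e:W} is also the minimum over all
stopping rules. Backward induction, conditionally on the history and on any randomization,
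completes the proof.
\end{proof}

\begin{lem}\label{l:slope}
Let $d_r^k(s)=e^s\big(\PP(s)^{r-1}-\PP(s)^{k-1}I_{r-k}(s)\big)^+$. For $x\le t$,
\[
W_r^k(x)-W_r^k(t)\ \ge\ \int_x^td_r^k(s)\,ds\ \ge\ w_r(x)-w_r(t).
\]
\end{lem}

\begin{proof}
The second inequality follows from $\PP^{k-1}I_{r-k}\le I_{r-1}$. The first is an equality for
$k=1$. Assume it for $(r,k)$, and let $\tau$ attain the minimum in \eqref{e:W} at $x$. Then
\[
W_{r+1}^{k+1}(x)-W_{r+1}^{k+1}(t)\ge\E\big[W_r^k(x\vee\xi_\tau)-W_r^k(t\vee\xi_\tau)\big]
\ge\int_x^t\Pr(\xi_\tau\le s)\,d_r^k(s)\,ds .
\]
Now use \eqref{e:dom} and $\PP\,d_r^k=d_{r+1}^{k+1}$.
\end{proof}

The next identity compares consecutive seats. Let $q_j=\prod_{s=n-j+1}^n\PP(\theta_s)$ be the
equilibrium probability that the first $j$ players all bust, starting from $M_0=0$.

\begin{lem}\label{l:gap}
Let $1\le m<n$, $r=n-m$ and $M_0=x\in\{0\}\cup[\theta_n,1]$. Then
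\begin{multline}\label{e:gap}
U_n^{m+1}(x)-U_n^m(x)=\int_{x\vee\theta_{r+1}}^1Q(t)I_{r-1}(t)\,\E\big[e^{T_m};\,M_{m-1}\le t\big]\,dt\\
+\mathbf 1_{\{x=0\}}\,q_m\big(f_r(\theta_r)-f_r(\theta_{r+1})\big).
\end{multline}
\end{lem}

\begin{proof}
Condition on $M_{m-1}$ and write $T=T_m$. Player $m$ wins with probability $e^TI_r(T)$, and
player $m+1$ with probability $\PP(T)w_r(M_{m-1})+e^T\int_T^1f_r$. If $M_{m-1}>0$, then
$M_{m-1}=T\ge\theta_{r+1}$ and $w_r(M_{m-1})=f_r(T)$. If $M_{m-1}=0$, then $w_r(M_{m-1})$
exceeds $f_r(T)$ by $f_r(\theta_r)-f_r(\theta_{r+1})$, which produces the last term.
Integration by parts gives
\[
\int_T^1f_r=\int_T^1(\PP'+Q)I_{r-1}=-\PP(T)I_{r-1}(T)+I_r(T)+\int_T^1QI_{r-1}.
\]
So the rest of the difference is $e^T\int_T^1QI_{r-1}$, and we take expectations.
\end{proof}

\begin{prop}\label{p:order}
For every $n\ge2$ we have $P_n^1<\dots<P_n^n$ and $V_n^1<\dots<V_n^n$. Moreover,
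$V_n^1<1/n\le V_n^n$.
\end{prop}

\begin{proof}
Both terms in \eqref{e:gap} are positive at $x=0$. This gives the first chain, and with it
$V_n^1=P_n^1<1/n$. For $r\ge2$ we have $d_r^2>-w_r'$ on $(\theta_r,1)$, so Lemma \ref{l:slope}
with $t=1$ gives $W_r^2>W_r^1$ on $[0,1)$. The operation in \eqref{e:W} preserves strict
inequality on $[0,1)$, because the minimum is attained and $\xi_\tau<1$ almost surely. Starting
from $r=n-m+1$, we get $V_n^{m+1}>V_n^m$. Finally,
$V_n^n\ge\int_0^1d_n^n=\int_0^1\PP'\PP^{n-1}=1/n$.
\end{proof}

\section{Equilibrium with many players}

From now on $L_r=\log(er)$, $L=L_n$ and $y_r=Q(\theta_r)$. Both $y_r$ and $L_r/r$ decrease
with $r$. The constants in $O(\cdot)$ and $\asymp$ are absolute unless indicated, and $c$
denotes a positive absolute constant.

We shall often change variable from $t\in[\theta_2,1]$ to $y=Q(t)$. For every $r\ge1$,
\begin{equation}\label{e:change}
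e^t=e\,(1+O(y)),\qquad \Big|\frac{dt}{dy}\Big|=\frac{1+O(y)}{e},\qquad
I_{r-1}(t)=\frac{1-(1-y)^r}{er}\,(1+O(y)),
\end{equation}
and each factor $1+O(y)$ lies between two positive constants.

\begin{lem}\label{l:est}
Let $r,n\ge2$.
\begin{itemize}
\item[i)] $ry_r=L_r+O(L_r^2/r)$. Consequently $\PP(\theta_r)^r\asymp1/r$ and
$\theta_{r+1}-\theta_r=O(L_r^2/r^2)$. Also $\PP(t)^i=\exp\big(-iQ(t)+O(L_r^2/r)\big)$ for
$t\ge\theta_r$ and $0\le i\le r$.
\item[ii)] Let $1\le j<n$ and $\mu=jL/n$. Then $q_j=O\big((1-j/n)^{10}\big)$ and
$q_{j-1}=O\big(e^{-\mu/2}(1-j/n)^5\big)$. Uniformly for bounded $\mu$, we have
$q_{j-1}=e^{-\mu}+o(1)$.
\item[iii)] In equilibrium, for $t\ge M_0\vee\theta_n$ and $1\le m\le n$,
\[
\Pr(M_{m-1}\le t)=e^{-mQ(t)}\big(1+O(L^3/n)\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
i) By (F3) and \eqref{e:change}, $(1-y_r)^{r-1}\asymp(1-(1-y_r)^r)/r$. Thus
$(1-y_r)^{r-1}\asymp1/r$ and $y_r=O(L_r/r)$. Using \eqref{e:change} again gives
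$(1-y_r)^{r-1}=(1+O(L_r/r))/(er)$, and we take logarithms.

ii) We have $y_s\ge10/s$ for all large $s$, which gives the first bound. Also
$q_{j-1}\le e^{-(j-1)y_n}=O(e^{-\mu})$. The geometric mean of these two estimates gives the
second bound. If $\mu$ is bounded, each factor of $q_{j-1}$ is $1-(1+o(1))L/n$.

iii) Put $y=Q(t)$. Given $M_{j-1}\le t$, we have $\theta_{n-j+1}\le T_j\le t$. So player $j$
finishes above $t$ with probability $ye^{T_j-t}\in[y(1-y_{n-j+1}),y]$. Multiply the
complementary probabilities, and use $y=O(L/n)$ and $\sum_{s\le n}y_s=O(L^2)$.
\end{proof}

For $0\le u\le1$ define
\[
\chi_Z(u)=1-\int_0^Ze^{-uz}\,dz+\Ein(uZ)+e^{-uZ},\qquad
\psi(u)=\chi_L(u)-(1+uL)e^{-uL}.
\]
Then $\psi(m/n)$ is the bracket in statement (B) of the introduction. Direct computation gives
\begin{equation}\label{e:chi}
\begin{gathered}
\chi_Z'(u)=(1+u)\int_0^Zze^{-uz}\,dz,\qquad \psi'(u)=\chi_L'(u)+uL^2e^{-uL},\\
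\int_0^1\chi_Z=\frac{2(1-e^{-Z})}{Z},\qquad \int_0^1\psi=e^{-L}.
\end{gathered}
\end{equation}

\begin{prop}\label{p:profile}
Uniformly in $1\le m\le n$,
\[
P_n^m=\frac1n+\frac{\psi(m/n)+O(1/L)}{en^2}.
\]
Moreover, uniformly for $x\ge\theta_n$ such that $Z=nQ(x)\ge L/2$,
\[
U_n^m(x)=\frac{1-\PP(x)^n}{n}+\frac{\chi_Z(m/n)+O(1/L)}{en^2}.
\]
\end{prop}

\begin{proof}
We may assume that $n$ is large. For $m<n$ put $u=m/n$, $\lambda=uL$, $r=n-m$ and $z=nQ(t)$.
If $x=0$, put $Z=ny_n$. We estimate $en^3$ times each part of \eqref{e:gap}.

\smallskip\noindent
$\bullet$ \emph{The range $t\ge x\vee\theta_n$.} We have $e^{T_m}=e(1+O(L/r))$. By
\eqref{e:change} and Lemma \ref{l:est} iii), the contribution is $1+O(L^3/r)$ times
\[
\frac1{1-u}\int_0^Zz(e^{-uz}-e^{-z})\,dz=\chi_Z'(u)-\frac1{1-u}\int_{uZ}^Zse^{-s}\,ds .
\]
The left side is at most $Z^3=O(L^3)$. The subtracted term is at most $2(1+uZ)e^{-uZ}$ if
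$u\le1/2$, and at most $4(uZ)^2e^{-uZ}$ otherwise. So the contribution is
$\chi_Z'(u)+O(e^{-\lambda/4}+L^6/r)$. If $x>0$ there is nothing else in \eqref{e:gap}. If $x=0$,
we may replace $Z$ by $L$ within this error, and two more parts remain.

\smallskip\noindent
$\bullet$ \emph{The range $\theta_{r+1}\le t<\theta_n$.} Suppose first that $u\le1/2$, and put
$\epsilon=(1+\lambda)^2/L$. The variable $z$ runs from $ny_n=L+O(L^2/n)$ to
\[
ny_{r+1}=\frac{L+\log(1-u)}{1-u}+O(L^2/n)=L+\lambda+O(\epsilon).
\]
In this range $z=L+O(1+\lambda)$ and $I_{r-1}(t)=(1+O(\epsilon))/(en)$. The probability
$\Pr(M_{m-1}\le t)$ lies between $\PP(t)^{m-1}$ and $\Pr(M_{m-1}\le\theta_n)$, so it is
$e^{-\lambda}(1+O(\epsilon))$. The contribution is therefore
\[
Le^{-\lambda}(1+O(\epsilon))(\lambda+O(\epsilon))=L\lambda e^{-\lambda}+O(e^{-\lambda/4}).
\]
Suppose now that $u>1/2$, so that $L<2\lambda$. If $\theta_s\le t<\theta_{s+1}$, the event
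$M_{m-1}\le t$ forces the first $n-s$ players to bust. Its probability is thus
$O((s/n)^{10})=O((L/z)^{10})$. It is also at most $\Pr(M_{m-1}\le\theta_n)=O(e^{-\lambda})$.
Since $QI_{r-1}\le Q^2$, the contribution is
\[
O\Big(e^{-\lambda/2}\int_{ny_n}^\infty z^2(L/z)^5\,dz\Big)=O(L^3e^{-\lambda/2})=O(e^{-\lambda/4}).
\]
This is again $L\lambda e^{-\lambda}+O(e^{-\lambda/4})$.

\smallskip\noindent
$\bullet$ \emph{The last term.} On $[\theta_r,\theta_{r+1}]$ we have
\[
-f_r'\le e\,(\PP^{r-1}-I_r)(\theta_{r+1})=e\,y_{r+1}\PP(\theta_{r+1})^{r-1}=O(L/r^2).
\]
Hence $f_r(\theta_r)-f_r(\theta_{r+1})=O(L^3/r^4)$. As $q_m=O((r/n)^{10})$, the contribution
is $O(L^3/n)$.

\smallskip
Let $F=\psi$ if $x=0$, and $F=\chi_Z$ otherwise. By \eqref{e:chi}, we have shown that
\[
en^3\big(U_n^{m+1}(x)-U_n^m(x)\big)=F'(m/n)+O\Big(e^{-mL/(4n)}+\frac{L^6}{n-m}\Big).
\]
These errors add up to $O(n/L)$, and $F''=O(L^3)$. Summing gives
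$en^2U_n^m(x)=C+F(m/n)+O(1/L)$, with $C$ independent of $m$. The average of $F(m/n)$ over $m$
is $O(1/L)$, by \eqref{e:chi} and $F'=O(L^2)$. Finally, $\sum_mU_n^m(x)=1-\PP(x)^n$, both for
$x=0$ and for $x\ge\theta_n$. This determines $C$ to within $O(1/L)$.
\end{proof}

A coalition needs to know how much a player suffers from a record just above $\theta_r$. We
measure records, and positions among the $r$ remaining players, by
\[
\beta_r(t)=r\big(y_r-Q(t)\big),\qquad \nu=kL_r/r .
\]
Note that $\beta_r(\theta_r)=0$ and $\beta_r(\theta_{r+1})=O(L_r^2/r)$, and that
$e^t\,dt=d\beta_r/(rt)$.

\begin{cor}\label{c:local}
Let $\eta_\nu(\beta)=e^\beta-(1+\nu+\beta)e^{-\nu}$. For fixed $B$, uniformly for $1\le k\le r$
and $0\le\beta=\beta_r(t)\le B$,
\[
er^2\big(U_r^k(0)-U_r^k(t)\big)=\eta_\nu(\beta)+O_B(1/L_r).
\]
\end{cor}

\begin{proof}
Subtract the two formulas of Proposition \ref{p:profile}, with $n=r$ and $u=k/r$. Here
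$Z=L_r-\beta+O(L_r^2/r)$ and $er\PP(t)^r=e^\beta+O_B(L_r^2/r)$. For $\zeta$ between $Z$ and $L_r$,
\[
\partial_\zeta\chi_\zeta(u)=-(1+u)e^{-u\zeta}+\frac{1-e^{-u\zeta}}{\zeta}=-e^{-\nu}+O_B(1/L_r),
\]
because $ue^{-\nu}\le1/L_r$. Hence $\chi_{L_r}(u)-\chi_Z(u)=-\beta e^{-\nu}+O_B(1/L_r)$.
\end{proof}

\section{Coalitions}

Put $\Delta_r^k=U_r^k-W_r^k\ge0$, so that $P_n^m-V_n^m=\Delta_n^m(0)$. For
$x\in\{0\}\cup[\theta_{r+1},1]$ and $a=x\vee\theta_{r+1}$, let
\[
R_r^k(x)=\E\,W_r^k(x\vee\xi_a)-W_{r+1}^{k+1}(x).
\]
This is what the coalition gives up when one member plays his equilibrium threshold.
Subtracting \eqref{e:W} from \eqref{e:U} gives
\begin{equation}\label{e:tel}
\Delta_r^1=0,\qquad \Delta_{r+1}^{k+1}(x)=R_r^k(x)+\E\,\Delta_r^k(x\vee\xi_a).
\end{equation}
This is the performance difference identity of dynamic programming (see \cite{Kakade}). It lets
us follow the record under equilibrium play only. Iterating it until the first positive score,
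\begin{equation}\label{e:dec}
P_n^m-V_n^m=\sum_{j=1}^{m-1}q_{j-1}\big(R_{n-j}^{m-j}(0)+S_{n-j}^{m-j}\big),\qquad
S_r^k:=e^{\theta_{r+1}}\int_{\theta_{r+1}}^1\Delta_r^k .
\end{equation}

To evaluate $R_r^k(x)$, write $W=W_r^k$ and
\[
h(t)=W(x)-W(x\vee t),\qquad D(t)=\int_t^1h-h(t),\qquad H(t)=\int_t^1\big(W(t)-W(s)\big)\,ds .
\]
The coalition chooses $\tau$ to maximize $e^\tau\int_\tau^1h$, whose derivative is
$e^\tau D(\tau)$. The function $D$ is non-increasing, and it is non-negative on $[0,x]$.
Therefore
\begin{equation}\label{e:R}
R_r^k(x)=\int_a^1e^tD(t)^+\,dt+\int_x^ae^tD(t)^-\,dt,\qquad
D(t)=H(t)-t\,h(t)\quad(t\ge x).
\end{equation}

By Lemma \ref{l:slope}, $W-w_r$ is non-increasing. It vanishes at $1$, and at $0$ it is at most
$P_r^k-P_r^1=O(L_r/r^2)$, by Proposition \ref{p:profile}. So for $r\ge2$ and $t\ge\theta_r$,
replacing $W$ by $w_r$ changes $H(t)$ by $O(L_r^2/r^3)$, and turns it into
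$\int_t^1Q(\PP^{r-1}-I_{r-1})$. By \eqref{e:change} and Lemma \ref{l:est} i),
\begin{equation}\label{e:H}
er^2H(t)=\int_0^{rQ(t)}ze^{-z}\,dz+O(L_r^2/r)\qquad(t\ge\theta_r).
\end{equation}
In particular, $er^2H(t)=1+O_B(L_r^2/r)$ when $0\le\beta_r(t)\le B$. Since $W\le Q$, we also
have $H\le Q^2$ for every $r$.

\subsection{Play after a positive score}

\begin{lem}\label{l:crude}
Write $y=Q(x)$ and $z=ry$. The following hold uniformly in $1\le k\le r$.
\begin{itemize}
\item[i)] If $x\ge\theta_{r+1}$, then $R_r^k(x)=O\big(\min(y,1/r)^4e^{z}\big)$.
\item[ii)] If $r\ge2$, $x\ge\theta_r$ and $b=\beta_r(x)$, then
\begin{align}
\Delta_r^k(x)&=\sum_{i=1}^{k-1}\PP(x)^{i-1}R_{r-i}^{k-i}(x)+O\Big(\frac{e^z}{r^3(1+z)^2}\Big),\label{e:stand}\\
\Delta_r^k(x)&=O\Big(\frac{(1+b)e^{-b}}{r^2L_r}\Big).\label{e:small}
\end{align}
\end{itemize}
\end{lem}

\begin{proof}
i) Put $\rho=\min(y,1/r)$ and $p=\PP(x)^{r-1}-I_{r-1}(x)>0$. The estimates above give
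$H(x)=O(\rho^2)$. By Lemma \ref{l:est} i), the derivative of $\PP^{r-1}-I_{r-1}$ on
$[\theta_{r+1},1]$ is bounded below by a positive absolute constant. Lemma \ref{l:slope} then
gives $h(t)\ge p(t-x)+c(t-x)^2$ for $t\ge x$. Since $D(t)\le H(x)-h(t)$, formula \eqref{e:R} gives
\[
R_r^k(x)=O\big(\min(\rho^4/p,\ \rho^3)\big).
\]
If $p\ge\frac12\PP(x)^{r-1}\asymp e^{-z}$, the first bound suffices. Otherwise
$e^{-z}=O(I_{r-1}(x))=O(\rho)$, and the second one does.

ii) By \eqref{e:tel}, $\Delta_r^k(x)=\sum_{i=1}^{k-1}\E\,R_{r-i}^{k-i}(M_{i-1})$, where $M_i$ is
the equilibrium record of the $r$-player game started from $x$. Every threshold in that game
equals the current record. The events $M_{i-1}=x$ contribute the sum in \eqref{e:stand}. At
$t>x$, Lemma \ref{l:est} iii) shows that $M_{i-1}$ has density
\[
\sum_{j<i}\E\big[e^{T_j};M_{j-1}\le t\big]\,\PP(t)^{i-1-j}=O\big(ie^{-iQ(t)}\big).
\]
For $\ell\in\{0,1\}$ and $0<v\le1$, splitting the sum at $i=r/2$ gives
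\begin{equation}\label{e:split}
\begin{split}
\sum_{i=1}^{r-1}i^\ell\min\Big(v,\frac1{r-i}\Big)^4e^{-2iv}
&\le\frac{16}{r^4}\sum_{i\le r/2}i^\ell e^{-2iv}+r^{\ell+1}v^4e^{-rv}\\
&=O\Big(\frac{r^{\ell-3}}{(1+rv)^{\ell+1}}\Big).
\end{split}
\end{equation}
By part i) and the case $\ell=1$, the events $M_{i-1}>x$ contribute
\[
O\Big(r^{-2}\int_0^y\frac{e^{rv}}{(1+rv)^2}\,dv\Big)=O\Big(\frac{e^z}{r^3(1+z)^2}\Big).
\]
This proves \eqref{e:stand}. The case $\ell=0$ then gives
$\Delta_r^k(x)=O\big(r^{-3}e^z/(1+z)\big)$. Since $e^z\asymp re^{-b}$ and
$(1+z)(1+b)\ge ry_r\asymp L_r$, we obtain \eqref{e:small}.
\end{proof}

\begin{lem}\label{l:S}
Uniformly in $k$, we have $S_r^k=O\big(1/(r^3L_r)\big)$. If $r\to\infty$ and
$\nu=kL_r/r\to\infty$, then $er^3L_rS_r^k\to3-4\log2$.
\end{lem}

\begin{proof}
The bound follows by integrating \eqref{e:small}. Now let $r,\nu\to\infty$. Suppose that
$\theta_{r+1}\le x\le t$, and that $b=\beta_r(x)$ and $\beta=\beta_r(t)$ are bounded.
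Corollary \ref{c:local}, \eqref{e:small} and \eqref{e:H} give, uniformly,
\[
er^2D(t)=1+e^b-e^\beta+o(1).
\]
This is negative at $\beta=b+1$, and $D$ is non-increasing. So \eqref{e:R} gives, uniformly for
bounded $b$,
\[
er^3R_r^k(x)=G(b)+o(1),\quad
G(b):=\int_b^\infty(1+e^b-e^\beta)^+d\beta=(1+e^b)\log(1+e^{-b})-1 .
\]

Fix $b>0$ and $B>0$, and choose $x$ with $\beta_r(x)=b$. For the terms of \eqref{e:stand} with
$\mu=iL_r/r\le B$ we have, uniformly,
\[
\PP(x)^{i-1}=e^{-\mu}+o(1),\qquad \beta_{r-i}(x)=b+\mu+o(1),\qquad
\frac{(k-i)L_{r-i}}{r-i}\to\infty .
\]
The splitting in \eqref{e:split} bounds the other terms by
$O\big(e^{-B}/(r^2L_r)+L_r^4/r^3\big)$ for large $r$. The error in \eqref{e:stand} is
$O(r^{-2}L_r^{-2})$. Letting $r\to\infty$ and then $B\to\infty$, we find
\[
er^2L_r\Delta_r^k(x)\longrightarrow\int_0^\infty e^{-\mu}G(b+\mu)\,d\mu .
\]
By \eqref{e:small}, dominated convergence applies in the variable $b$. Thus $er^3L_rS_r^k$ tends to
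\[
\int_0^\infty\!\!\int_0^\infty e^{-\mu}G(b+\mu)\,d\mu\,db=\int_0^\infty(1-e^{-s})G(s)\,ds
=\Big[2v-\frac{(1+v)^2}{v}\log(1+v)\Big]_{v=0}^{1},
\]
where $v=e^{-s}$. The last expression equals $3-4\log2$.
\end{proof}

\subsection{Play before the first positive score}

Define
\[
g(\nu)=\int_0^\infty\big(1+(1+\nu+\beta)e^{-\nu}-e^\beta\big)^+\,d\beta .
\]
The integrand is $(1-\eta_\nu(\beta))^+$, and it vanishes for $\beta\ge2$. The function $g$ is
positive and continuous on $[0,\infty)$, and it decreases strictly to $0$.

\begin{lem}\label{l:zero}
Uniformly in $1\le k\le r$, with $\nu=kL_r/r$,
\[
er^3R_r^k(0)=g(\nu)+O(1/L_r)\qquad\text{and}\qquad r^3R_r^k(0)=O\big(e^{-\nu}+L_r^{-2}\big).
\]
\end{lem}

\begin{proof}
We may assume that $r$ is large. Take $x=0$ and $a=\theta_{r+1}$ in \eqref{e:R}, and put
$\delta=er^2\Delta_r^k(0)\ge0$. We have $h(t)=U_r^k(0)-U_r^k(t)-\Delta_r^k(0)+\Delta_r^k(t)$.
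Corollary \ref{c:local}, \eqref{e:small} and \eqref{e:H} therefore give
\begin{equation}\label{e:D}
er^2D(t)=1-\eta_\nu(\beta)+t\delta+O(1/L_r),\qquad 0\le\beta=\beta_r(t)\le2 .
\end{equation}

\noindent
$\bullet$ \emph{Thresholds below $a$.} We claim that the second integral in \eqref{e:R} is
$O(r^{-3}L_r^{-2})$. It vanishes if $D(a)\ge0$, so suppose that $D(a)<0$. By \eqref{e:D},
$er^2D(a)\ge(1+\nu)e^{-\nu}-O(1/L_r)$. Hence
\[
(1+\nu)e^{-\nu}=O(1/L_r),\qquad |D(a)|=O\big(1/(r^2L_r)\big).
\]
On $[a-1/r,a]$ we have $Q=y_r+O(1/r)$, so that
\[
\PP^{r-1}\asymp\frac1r,\qquad \PP^{k-1}=O(e^{-\nu}),\qquad
I_{r-k}=O\Big(\min\Big(\frac1{r-k+1},\frac{L_r}r\Big)\Big)=O\Big(\frac{1+\nu}r\Big).
\]
Thus $d_r^k\ge c/r$ on this interval. By Lemma \ref{l:slope},
$D(t)-D(a)\ge h(a)-h(t)\ge c(a-t)/r$ there. As $D$ is non-increasing, the part of $[0,a]$ where
it is negative has length $O(1/(rL_r))$. The claim follows.

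\smallskip\noindent
$\bullet$ \emph{A bound for $\delta$.} For $t\ge a$, raising the record from $0$ to $a$ does not
decrease $D(t)=H(t)-th(t)$. So the first integral in \eqref{e:R} is at most $R_r^k(a)$, which is
$O(r^{-3})$ by Lemma \ref{l:crude}. Hence $R_r^k(0)=O(r^{-3})$ for all $r$ and $k$. Insert this
in \eqref{e:dec}, and use Lemmas \ref{l:est} ii) and \ref{l:S}. We obtain
$\Delta_n^m(0)=O(1/(n^2L))$ for all $n$ and $m$. In particular $\delta=O(1/L_r)$, so the term
$t\delta$ can be dropped from \eqref{e:D}.

\smallskip\noindent
$\bullet$ \emph{Thresholds above $a$.} Now \eqref{e:D} shows that $D<0$ at $\beta=2$. Therefore
$er^3$ times the first integral in \eqref{e:R} equals
\[
\big(1+O(L_r/r)\big)\int_{\beta_r(a)}^2\big(1-\eta_\nu(\beta)+O(1/L_r)\big)^+\,d\beta
=g(\nu)+O(1/L_r).
\]
The integrand is at most $(\epsilon-\beta)^+$, with $\epsilon=(3+\nu)e^{-\nu}+O(1/L_r)$. So the
integral is also $O(\epsilon^2)=O(e^{-\nu}+L_r^{-2})$.
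\end{proof}

\subsection{The loss of each seat}

Put
\[
K(\lambda)=\int_0^\lambda e^{-\mu}g(\lambda-\mu)\,d\mu .
\]

\begin{prop}\label{p:loss}
Let $n\to\infty$ and $\lambda=mL/n$. Uniformly in $1\le m\le n$,
\begin{equation}\label{e:main}
P_n^m-V_n^m=\frac{K(\lambda)+o(1)}{en^2\log n}
\qquad\text{and}\qquad
P_n^m-V_n^m=O\Big(\frac{e^{-\lambda/2}}{n^2L}+\frac1{n^2L^2}\Big).
\end{equation}
Uniformly in $n/\sqrt{\log n}\le m\le n$,
\begin{equation}\label{e:late}
P_n^m-V_n^m=\frac{3-4\log2+o(1)}{en^2\log^2n}.
\end{equation}
\end{prop}

\begin{proof}
Write $r=n-j$, $k=m-j$ and $\mu=jL/n$. Then \eqref{e:dec} reads
\[
en^2L\,(P_n^m-V_n^m)=\frac Ln\sum_{j=1}^{m-1}\omega_j\big(er^3R_r^k(0)+er^3S_r^k\big),
\qquad \omega_j=q_{j-1}(n/r)^3 .
\]
Since $L/L_r\le n/r$, Lemma \ref{l:est} ii) gives $\omega_j(L/L_r)^2=O(e^{-\mu/2})$. For the
same reason $\nu=kL_r/r\ge\lambda-\mu$. By Lemma \ref{l:zero}, the terms in $R$ contribute
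$O(e^{-\lambda/2}+L^{-2})$. By Lemma \ref{l:S}, the terms in $S$ contribute $O(1/L)$. This
proves the second estimate in \eqref{e:main}.

Fix $B$. For $\mu\le B$ we have $\omega_j=e^{-\mu}+o(1)$ and $\nu=(\lambda-\mu)(1+o(1))$. As $g$
is continuous and tends to $0$, it follows that $g(\nu)=g(\lambda-\mu)+o(1)$, uniformly in $m$.
By Lemma \ref{l:zero}, these terms form, up to $o(1)$, a Riemann sum for
$\int_0^{\min(B,\lambda)}e^{-\mu}g(\lambda-\mu)\,d\mu$. The terms with $\mu>B$ contribute
$O(e^{-B/2})$. Letting $B\to\infty$ proves the first estimate.

If $m\ge n/\sqrt{\log n}$, then $\lambda\ge\sqrt L$, so the terms in $R$ contribute $o(1/L)$. For
$\mu\le B$ we have $\nu\to\infty$, and Lemma \ref{l:S} gives $er^3S_r^k=(3-4\log2+o(1))/L$. The
remaining terms in $S$ contribute $O(e^{-B/2}/L)$. Since $\int_0^\infty e^{-\mu}d\mu=1$, we
obtain \eqref{e:late}.
\end{proof}

We can now answer the question of the introduction.

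\begin{cor}\label{c:fair}
Uniformly in $1\le m\le n$, we have $V_n^m=1/n+\big(\psi(m/n)+O(1/L)\big)/(en^2)$. In particular,
\[
V_n^1=\frac1n-\frac{\log n+o(1)}{en^2},\qquad
V_n^n=\frac1n+\frac{\log\log n+\gamma+o(1)}{en^2}.
\]
The seats with $V_n^m\le1/n$ form an initial segment $\{1,\dots,m_n\}$, and
\[
\frac n{m_n}=\log\log n-\log\log\log n+1+\gamma+o(1).
\]
The same statements hold with $P_n^m$ in place of $V_n^m$.
\end{cor}

\begin{proof}
The expansions follow from Propositions \ref{p:profile} and \ref{p:loss}, and from the classical
formula $\Ein(\lambda)=\log\lambda+\gamma+o(1)$ as $\lambda\to\infty$. Let
$A=\log\log n-\log\log\log n+1+\gamma$. Fix $s\ne0$ and take $m=\lfloor n/(A+s)\rfloor$. Then
$\lambda\to\infty$ and $(n/m)e^{-\lambda}\to0$, so
\[
\psi(m/n)=1-\frac nm+\log L-\log\frac nm+\gamma+o(1)=-s+o(1).
\]
Thus $V_n^m-1/n$ and $P_n^m-1/n$ have the sign of $-s$ for large $n$. Proposition \ref{p:order}
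completes the proof.
\end{proof}

\begin{cor}\label{c:worst}
The function $K$ has a unique maximizer $\lambda^*\in(0,\infty)$. As $n\to\infty$,
\[
\max_m\,(P_n^m-V_n^m)\sim\frac{K(\lambda^*)}{en^2\log n},
\]
and any seat attaining this maximum satisfies $m\sim\lambda^*n/\log n$.
\end{cor}

\begin{proof}
The function $K$ is positive on $(0,\infty)$ and tends to $0$ at both ends. From $K'=g-K$ we get
$e^\lambda K'(\lambda)=g(0)+\int_0^\lambda e^\nu\,dg(\nu)$, which is strictly decreasing. So $K$
has exactly one critical point. The rest follows from the uniformity in \eqref{e:main}.
\end{proof}

\begin{rem}
Numerical quadrature gives $\lambda^*\approx0.97$ and $K(\lambda^*)\approx0.30$. These values
are not used in the proofs. The scale $n/\log n$ has a simple meaning: it is the number of turns
that the record typically stays at $0$. During that time a conspirator gains by being greedier
than in equilibrium, but $g$ shows that the gain fades if his victim sits much further away.
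\end{rem}

Finally we allow coalitions of any size. Suppose that a set of players deviates jointly while
the others keep their equilibrium strategies. Let $\varepsilon_n$ be the supremum, over all sets
and deviations, of the increase in the total winning probability of the set.

\begin{cor}\label{c:strong}
As $n\to\infty$, $\varepsilon_n\asymp1/(n\log^2n)$.
\end{cor}

\begin{proof}
By Proposition \ref{p:value}, each outsider $m$ still wins with probability at least $V_n^m$.
Hence $\varepsilon_n\le\sum_m(P_n^m-V_n^m)$, which is $O(1/(nL^2))$ by \eqref{e:main}.

For the lower bound, let $J=\lfloor n/L\rfloor$ and let the outsiders be the seats $J<m\le2J$.
Each player $j\le J$ who finds the record at $0$ uses the threshold $\tau_j$ with
$\beta_{n-j}(\tau_j)=1/4$. All other play is as in equilibrium. Fix an outsider $m$. Under this
play, $\E\,U_{n-j}^{m-j}(M_j)$ equals $P_n^m$ at $j=0$, and equals his winning probability at
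$j=J$. At step $j$, with $r=n-j$ and $k=m-j$, it decreases by
\[
\Pr(M_{j-1}=0)\int_{\theta_{r+1}}^{\tau_j}e^t\widetilde D(t)\,dt,
\]
where $\widetilde D$ is defined like $D$ for $x=0$, with $U_r^k$ in place of $W_r^k$. By
\eqref{e:small} and \eqref{e:main}, $\widetilde D-D=O(1/(r^2L_r))$ on this interval. Since
$\nu\le2+o(1)$, formula \eqref{e:D} gives
\[
er^2\widetilde D\ge1+3e^{-2}-e^{1/4}-o(1)>1/10 .
\]
Also $\Pr(M_{j-1}=0)\ge q_{j-1}\ge c$. So each of the $J$ outsiders loses at least $cJ/n^3$.
There is always a winner, because the last player keeps his equilibrium strategy. The coalition
therefore gains at least $cJ^2/n^3$.
\end{proof}

\section{Conclusions and future perspectives}

With many players and unlimited uniform spins, the disadvantage of playing early falls on a
vanishing fraction of the seats, about $n/\log\log n$ of them. Every other player secures more
than $1/n$ by following his equilibrium strategy, even if all his rivals conspire. The
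profitable coalitions found in \cite{Bayon} for three players persist for large $n$. However,
the total gain of the best one is only of order $1/\log^2n$ times a single player's share. Our
error terms decay logarithmically at best, so the expansions do not replace the recursions
\eqref{e:U} and \eqref{e:W} for small $n$.

We leave three questions open.
\begin{enumerate}
\item Does $\varepsilon_n\,n\log^2n$ converge, and which seats form the most profitable coalition?
\item Is $P_n^m-V_n^m$ unimodal in $m$ for every $n$?
\item For which other spin distributions does the scale $n/\log\log n$ persist? Our proofs rely
on the constant density in (F1).
\end{enumerate}

\end{document}
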